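# On the Cost of Degree Constraints in Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chanpuriya, Musco, Sotiropoulos and Tsourakakis divide graph generative models into edge independent, node independent and fully dependent ones, and bound the expected triangle count at each level by the *overlap* between samples. We ask how often a model at each level can meet a hard constraint on node degrees without memorizing a graph. Suppose that the $d$-regular samples of an $n$-node model have overlap $\omega$. We prove that a sample is $d$-regular with probability at most $d^{-(1-o(1))(1-\omega)n/2}$ under edge independence, and at most $d^{-(1-o(1))(1-\omega)n/(4d)}$ under node independence. Under full dependence the probability can be 1. Both exponents are asymptotically exact as $d\to\infty$, and we determine their order for every $d$. The bounds extend to arbitrary degree sequences and assume nothing about the embedding dimension or the decoder. When degrees are only capped at $d$, we find a threshold: validity is exponentially rare once the average degree exceeds $\omega d$ or $\sqrt\omega\,d$, respectively, by a constant.

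## 1 Introduction

Random graphs with prescribed degrees have long been a basic tool in the study of networks. In combinatorics, they are analyzed through the configuration model (Bollobás, 1980). In the social and biological sciences, they are the null models against which observed networks are tested (Fosdick et al., 2018). In chemistry, valences decide which graphs can be molecules. In each setting the constraint must hold in every sample, and matching it on average is not enough.

Many deep generative models do not enforce such constraints. They draw latent variables, decode all edges in parallel, and discard invalid outputs. They are then scored on the fraction of valid samples and on the diversity of those samples (Simonovsky and Komodakis, 2018; De Cao and Kipf, 2018). The first score alone is trivial to maximize, by always returning the same valid graph.

Chanpuriya et al. (2021) quantify such memorization by overlap. Chanpuriya et al. (2023) show that the trade-off between overlap and triangles depends on whether a model has independent edges, independent node embeddings, or neither. Their bounds concern expectations, and their baseline models match the input degrees in expectation. We ask: *how likely can a model at each level be to match the degrees exactly, if the samples that do so are diverse?*

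All graphs are simple and undirected on $[n]$, and logarithms are natural.

**Definition 1 (Overlap and validity).** For a distribution $\mu$ on graphs with edge marginals $P_{ij}$, the volume and overlap of Chanpuriya et al. are
$$\mathrm{Vol}(\mu)=\sum_{i<j}P_{ij},\qquad \mathrm{Ov}(\mu)=\frac{\sum_{i<j}P_{ij}^2}{\mathrm{Vol}(\mu)}.$$
Given a set $\mathcal C$ of valid graphs, the *validity* of a model $\mathcal A$ is the probability $\mathcal A(\mathcal C)$. Its *valid overlap* is the overlap of the conditional distribution $\mathcal A|\mathcal C$.

Overlap has to be measured after conditioning. To see this, memorize one $d$-regular graph, and let each node independently link to all others with probability $\lambda/n$. As $n\to\infty$, the validity tends to $e^{-\lambda}$ and the unconditioned overlap tends to $d/(d+2\lambda)$. Yet all valid samples are identical.

**Contributions.**

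- We bound the validity for an arbitrary degree sequence at each level of the hierarchy, and give instances that attain the leading constants (Table 1). Independent node embeddings divide the exponent by $2d$, but cannot remove the exponential decay.
- For a cap on the maximum degree, we bound how much of the cap can be used before validity becomes exponentially small. Models that are always valid attain these thresholds.
- We show that in a model with a graph-level latent variable and constant validity for $d$-regular graphs, that variable determines all but $O(d^2/\log 2d)$ edges of a valid sample on average, however large $n$ is.

| Model | Bound on validity for $d$-regular graphs | Bound on (average degree)$/d$ under cap $d$ |
|---|---|---|
| Edge independent | $d^{-(1-o(1))(1-\omega)\,n/2}$ | $\omega$ |
| Node independent | $d^{-(1-o(1))(1-\omega)\,n/(4d)}$ | $\sqrt\omega$ |
| Fully dependent | $1$ | $1$ |

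*Table 1: Summary of the bounds at valid overlap $\omega$. In the middle column, $o(1)\to0$ as $d\to\infty$, uniformly in $n$ and $\omega$. The last column holds up to an error that vanishes as $n\to\infty$, for fixed $d$ and validity $e^{-o(n)}$.*

## 2 Related Work

The probability of a given degree sequence is well understood in particular edge independent models. McKay and Wormald (1990) treat dense Erdős–Rényi graphs, and Barvinok and Hartigan (2013) treat maximum entropy models. Ordentlich and Roth (2000), Gurvits (2015) and Brändén et al. (2020) give lower bounds in the bipartite case.

In a general edge independent model, each coin affects two degrees. Shearer's inequality (Chung et al., 1986; Gavinsky et al., 2015) and standard anti-concentration therefore give half of our exponent. In a node independent model, every degree may depend on every embedding, so this argument gives no decay in $n$. Random induced subgraphs have a similar dependence structure, and anti-concentration of their total edge count is the subject of edge statistics (Alon et al., 2020). We need to control all $n$ degrees together.

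In molecule generation, validity is commonly improved by penalty terms (Ma et al., 2018) or by sequential decoding with masks (Liu et al., 2018). Peng et al. (2026) note that fully factorized decoders cannot represent globally coordinated patterns. Following the work on overlap, Bu et al. (2024) make edges dependent to increase clustering at fixed marginals. Jamadandi et al. (2026) analyze edge independent priors in graph diffusion, and Jamadandi and Keriven (2026) document memorization by graph diffusion models. We know of no earlier bound on validity in terms of overlap.

Our proofs use the random-order entropy argument of Radhakrishnan (1997), the resampling idea of Efron and Stein (1981), and the transportation inequality of Marton (1986). The main difficulty is that conditioning on validity, an exponentially rare event, destroys the independence of the embeddings.

## 3 Degree Constraints across the Hierarchy

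For each level we state the bounds and give instances showing that they are tight. Proofs are in Section 4.

We bound the divergence $\mathrm{KL}(\mu\|\mathcal A)$ from below for *every* distribution $\mu$ on valid graphs. Taking $\mu$ to be a data distribution bounds the excess log-loss of the model. Taking $\mu=\mathcal A|\mathcal C$ bounds the validity, because
$$\mathrm{KL}\big(\mathcal A|\mathcal C\;\big\|\;\mathcal A\big)=\log\frac1{\mathcal A(\mathcal C)}.$$

Throughout, $P_{ij}$ denotes the edge marginals of $\mu$, and
$$\sigma_{ij}^2=P_{ij}(1-P_{ij}),\qquad g(b)=\frac{\log b}{2b}.$$
The sum $\sum_{i<j}\sigma_{ij}^2=(1-\mathrm{Ov}(\mu))\mathrm{Vol}(\mu)$ is the expected number of edges of one sample that are absent from a second. Under a degree cap $d\ge1$, the *fill* of $\mu$ is $\phi=2\mathrm{Vol}(\mu)/(nd)$, which we assume is positive.

### 3.1 Edge Independent (EI) Model

**Definition 2** (Chanpuriya et al., 2021). A model is *edge independent* if the entries $A_{ij}$, $i<j$, of its adjacency matrix are mutually independent.

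**Theorem 1.** *For every $\varepsilon>0$ there is a $D_0$ with the following property. Let $\mu$ be a distribution on graphs in which node $i$ has degree $d_i$, and let $D_i\ge\max(d_i,D_0)$. Then every EI model $\mathcal A$ satisfies*
$$\mathrm{KL}(\mu\|\mathcal A)\ge(1-\varepsilon)\sum_{i<j}\big(g(D_i)+g(D_j)\big)\,\sigma_{ij}^2 .$$

For $d_i=D_i=d$, the sum equals $(1-\mathrm{Ov}(\mu))\frac n2\log d$, which gives the entry of Table 1.

For tightness, fix integers $a\ge b\ge1$ and $q\ge2$. Take $qa$ left nodes with target degree $b$ and $qb$ right nodes with target degree $a$. Include each left–right edge independently with probability $1/q$. By symmetry, the valid overlap is $1/q$.

In this model, the probability that all degrees equal their means is at least the product of the individual probabilities (Ordentlich and Roth, 2000; this is also Theorem 3.1 of Brändén et al., 2020, with capacity 1). The bounds $\sqrt{2\pi k}\le k!\,(e/k)^k\le e\sqrt k$ show that node $i$ has the right degree with probability at least $1/(3\sqrt{d_i})$. Hence
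$$\log\frac1{\mathcal A(\mathcal C)}\le\sum_i\left(\tfrac12\log d_i+\log3\right).$$
With $D_i=d_i$, the sum in Theorem 1 is $(1-1/q)\sum_i\frac12\log d_i$. The ratio of the two tends to 1 as $b,q\to\infty$. Adding a memorized component changes neither side. Disjoint copies of this instance together with such a component therefore give tight examples with overlap arbitrarily close to any prescribed value.

**Theorem 2.** *If $\mu$ is a distribution on graphs of maximum degree at most $d$, then every EI model $\mathcal A$ satisfies*
$$\phi\le\mathrm{Ov}(\mu)+23\left(\frac{\mathrm{KL}(\mu\|\mathcal A)}{n}\right)^{1/(d+1)}.$$

To attain this bound, keep each edge of a fixed $d$-regular graph with probability $p$. The result is always valid, and $\phi=\mathrm{Ov}=p$.

### 3.2 Fully Dependent (FD) Model

**Definition 3** (Chanpuriya et al., 2023). A *fully dependent* model is an arbitrary distribution on graphs.

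At this level there is no trade-off. A uniformly relabeled $d$-regular graph has validity 1, fill 1 and overlap $d/(n-1)$. By Cauchy–Schwarz, no distribution of the same volume has smaller overlap.

### 3.3 Node Independent (NI) Model

**Definition 4** (Chanpuriya et al., 2023). A *node independent* model draws independent embeddings $x_1,\dots,x_n$, not necessarily identically distributed. It then includes each edge $ij$ independently with probability $f(x_i,x_j)$, for a symmetric function $f$.

We allow embeddings in any standard Borel space and any measurable $f$. The decoder of VGAE (Kipf and Welling, 2016) is an example.

A short calculation shows why exact degrees are difficult at this level. Given $x_i$, the edges at $i$ are independent. Therefore, by the Efron–Stein inequality,
$$\sum_i\mathrm{Var}(\deg i)\ge\sum_{i<j}\mathbb E\big[\mathrm{Var}(A_{ij}\mid x_i)+\mathrm{Var}(A_{ij}\mid x_j)\big]\ge\sum_{i<j}\mathrm{Var}(A_{ij}).$$
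So validity 1 forces overlap 1. This says nothing even about validity $0.99$, since invalid samples could carry all of the variance. Our main theorem covers every level of validity.

**Theorem 3.** *For every $\varepsilon>0$ there is a $D_0$ with the following property. Let $\mu$ be a distribution on graphs in which node $i$ has degree $d_i$, and let $D_i\ge\max(d_i,D_0)$. Then every NI model $\mathcal A$ satisfies*
$$\mathrm{KL}(\mu\|\mathcal A)\ge(1-\varepsilon)\sum_{i<j}\frac{\log\min(D_i,D_j)}{2D_iD_j}\,\sigma_{ij}^2 .$$

For $d_i=D_i=d$, the sum equals $(1-\mathrm{Ov}(\mu))\frac{n}{4d}\log d$. To cover small degrees, take $\varepsilon=1/2$, $D_0\ge2$ and $D_i=D_0d_i$. This gives an absolute constant $c>0$ such that, for every sequence of positive degrees,
$$\mathrm{KL}(\mu\|\mathcal A)\ge c\sum_{i<j}\frac{\log(2\min(d_i,d_j))}{d_id_j}\,\sigma_{ij}^2. \tag{1}$$
The same substitution applies to Theorem 1.

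For tightness, use the nodes and target degrees of Section 3.1. Split the left nodes into $q$ fixed groups of size $a$. Each right node picks a uniformly random group as its embedding and links to the whole group. The sample is valid exactly when each group is picked $b$ times, so
$$\log\frac1{\mathcal A(\mathcal C)}=\log\frac{(b!)^q\,q^{qb}}{(qb)!}\le\frac{q-1}2\log b+q .$$
Given validity, every left–right edge has probability $1/q$. With $D_i=d_i$, the sum in Theorem 3 is therefore exactly $\frac{q-1}2\log b$. Thus Theorem 3 is asymptotically exact as $b\to\infty$, uniformly in $a$ and $q$, and (1) is tight up to a constant factor for all $a,b,q$. As before, memorized components give the intermediate overlaps.

**Theorem 4.** *If $\mu$ is a distribution on graphs of maximum degree at most $d$, then every NI model $\mathcal A$ satisfies*
$$\phi\le\sqrt{\mathrm{Ov}(\mu)}+27\left(\frac{\mathrm{KL}(\mu\|\mathcal A)}{n}\right)^{1/(4d+4)}.$$

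For tightness, fix a $D$-regular graph with $D\ge d$. Each node selects $d$ of its edges uniformly at random, and an edge is kept if both endpoints select it. On lattices, this is the bidirectional neighbor graph of Jahnel et al. (2023). It is always valid, with $\phi=d/D$ and $\mathrm{Ov}=(d/D)^2$.

Theorem 3 has two consequences for common architectures.

**Corollary 1.** *Let $\mathcal C$ be the set of $d$-regular graphs, $d\ge1$, and let $c$ be the constant in (1).*

*(a) An NI model with identically distributed embeddings has validity at most*
$$\exp\left(-\frac c2\left(1-\frac d{n-1}\right)\frac{n\log 2d}{d}\right).$$

*(b) Suppose a model draws a graph-level variable $z$, then samples from an NI model $\mathcal A_z$, and has validity $p>0$. Draw $z$ conditionally on validity, and then draw $G,G'$ independently from $\mathcal A_z|\mathcal C$. Then*
$$\mathbb E\,|E(G)\setminus E(G')|\le\frac{d^2}{c\log 2d}\,\log\frac1p .$$

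*Proof.* In (a), symmetry forces the valid overlap to be $d/(n-1)$, and we apply (1). In (b), inequality (1) gives the bound for each $z$, with $p_z=\mathcal A_z(\mathcal C)$ in place of $p$. The conditional law of $z$ has density $p_z/p$. Under this law, Jensen's inequality gives $\mathbb E\log(1/p_z)\le\log\mathbb E(1/p_z)\le\log(1/p)$. ∎

Part (a) applies to VGAE sampled from its prior. Part (b) applies to GraphVAE, where it shows that sampling noise in the decoder contributes almost no valid diversity.

## 4 Proof of Main Results

### 4.1 Theoretical Preliminaries

The *total correlation* $\mathrm{TC}(x)$ of $x=(x_1,\dots,x_m)$ is the KL divergence of its law $\nu$ from the product of its marginals. We use the following standard facts, in which $Q$ is any product measure (see Boucheron et al., 2013).

- **Projection.** $\mathrm{TC}(x)\le\mathrm{KL}(\nu\|Q)$. Applying a function to each coordinate does not increase $\mathrm{TC}$.
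- **Shearer's inequality.** If each coordinate lies in at most two sets of a family $\mathcal S$, then $\sum_{S\in\mathcal S}\mathrm{KL}(\nu_S\|Q_S)\le2\,\mathrm{KL}(\nu\|Q)$.
- **Marton's inequality.** There is a coupling of $x\sim\nu$ and $y\sim Q$ with $\mathbb E\,|\{i:x_i\ne y_i\}|\le\sqrt{m\,\mathrm{KL}(\nu\|Q)/2}$.

**Lifting to embeddings.** Write $K=\mathrm{KL}(\mu\|\mathcal A)$, which we may assume is finite. In an NI model, append to $x_i$ the index $i$ and independent uniform variables that decide the edges $ij$ with $j>i$. The function $f$ then takes values in $\{0,1\}$, and the graph $G(x)$ is determined by $x$. Let $Q$ be the product law of the embeddings, and define $\nu$ by
$$\frac{d\nu}{dQ}(x)=\frac{\mu(G(x))}{\mathcal A(G(x))}.$$
For $x\sim\nu$ we have
$$G(x)\sim\mu,\qquad \mathrm{TC}(x)\le\mathrm{KL}(\nu\|Q)=K. \tag{2}$$

The first lemma compares expectations under nearby laws.

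**Lemma 1.** *If $0\le F\le\beta$, then $\big|\sqrt{\mathbb E_\pi F}-\sqrt{\mathbb E_{\pi'}F}\big|\le\sqrt{\beta\,\mathrm{KL}(\pi\|\pi')}$ for all laws $\pi,\pi'$.*

*Proof.* Identify the laws with their densities with respect to a common measure. The left side is $\big|\|\sqrt{F\pi}\|_2-\|\sqrt{F\pi'}\|_2\big|\le\sqrt\beta\,\|\sqrt\pi-\sqrt{\pi'}\|_2$. The squared Hellinger distance $\|\sqrt\pi-\sqrt{\pi'}\|_2^2$ is at most $\mathrm{KL}(\pi\|\pi')$. ∎

The second says that sparse random vectors with a fixed sum must be strongly dependent.

**Lemma 2.** *For every $\varepsilon>0$ there is a $b_0$ with the following property. Let $v_1,\dots,v_m$ be random vectors in $\{0,1\}^\ell$ whose sum is almost surely a constant vector $t$, and let $b_i\ge\max(t(i),b_0)$. Let $r_j>0$ be such that every possible value of $v_j$ has at most $2r_j$ ones, and shares at most $r_j$ ones with every possible value of each $v_k$, $k\ne j$. Then*
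$$\mathrm{TC}(v_1,\dots,v_m)\ge(1-\varepsilon)\sum_{i,j}\frac{g(b_i)}{r_j}\,\mathrm{Var}\big(v_j(i)\big).$$

The third says that a node which rarely exceeds its cap has essentially only $d$ candidate neighbors.

**Lemma 3.** *Let independent Bernoulli variables have means $p_1\ge p_2\ge\cdots$ with $\sum_kp_k\le d$, where $d\ge1$ is an integer. If their sum exceeds $d$ with probability $\rho$, then $\sum_{k>d}p_k\le4d\,\rho^{1/(d+1)}$.*

Lemmas 2 and 3 are proved in Appendix A.

### 4.2 Proofs of Degree Sequence Bounds

**Edge independent.**

*Proof of Theorem 1.* Let $A\sim\mu$. To each pair $ij$ assign the vector $A_{ij}(\mathbf e_i+\mathbf e_j)\in\{0,1\}^n$. These vectors sum to the degree sequence. Each has at most two ones, and distinct pairs share at most one node. Apply Lemma 2 with every $r$ equal to 1 and $b_i=D_i$. Since $\mathcal A$ is a product measure, the total correlation is at most $K$. ∎

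**Node independent.** We reveal the embeddings of most nodes. Each hidden node then contributes a vector of edges to the revealed ones, and these vectors have a fixed sum. To apply Lemma 2, we must show that enough of the variance $\sigma_{ij}^2$ survives the conditioning.

*Proof of Theorem 3.* Fix $\eta\in(0,1/2)$, and take $D_0\ge3$ large in terms of $\eta$. Set
$$w_{ij}=\frac{\log\min(D_i,D_j)}{2D_iD_j},\qquad N=\sum_{i<j}w_{ij}\sigma_{ij}^2,\qquad \beta=g(D_0),\qquad\theta=\eta(1-\eta).$$
Let $x,x'$ be independent samples from the law $\nu$ in (2), with adjacency matrices $A,A'$. We have $w_{ij}\le g(D_i)/D_j$, and $g$ decreases on $[3,\infty)$. Thus, almost surely,
$$\sum_iw_{ij}A_{ij}\le\beta\quad\text{for every }j. \tag{3}$$

Independently of $x,x'$, put each node in a set $R$ with probability $\eta$, and let $L$ be the complement. For a fixed split, the chain rule gives
$$\mathrm{TC}(x_L)+\sum_{j\in R}I(x_j;x_L)+\mathbb E\,\mathrm{TC}(x_R\mid x_L)=\mathrm{TC}(x)\le K, \tag{4}$$
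where $\mathrm{TC}(x_R\mid x_L)$ is the total correlation of the conditional law. All terms are nonnegative.

For quantities $F_j$ indexed by $j\in R$, write $\langle F_j\rangle=\mathbb E\sum_{j\in R}F_j$, where the expectation includes the split. Suppose $0\le F_j\le\beta$. A *switch* replaces, for every split and every $j\in R$, the law of the arguments of $F_j$ by another law, such that the KL divergence between the two, in one of the two orders, is $I(x_j;x_L)$. By Lemma 1, the triangle inequality in $L^2$, and (4),
$$\text{a switch changes }\sqrt{\langle F_j\rangle}\text{ by at most }\sqrt{\beta K}. \tag{5}$$

*Step 1: resampling one endpoint destroys many edges.* Summing over ordered pairs, define
$$W=\sum_{i\ne j}w_{ij}\,\mathbb E\big[A_{ij}\big(1-f(x_i,x_j')\big)\big].$$
For $j\in R$ and an embedding $y$ of node $j$, let
$$\Phi_j(y)=\min\Big\{\beta,\ \sum_{i\in L}w_{ij}\,f(x_i,y)\big(1-f(x_i',y)\big)\Big\}.$$
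If $A_{ij}=1$ and $A'_{ij}=0$, then either $f(x_i,x'_j)=0$, or else $f(x_i,x_j')=1$ and $f(x_i',x_j')=0$. Hence
$$\sum_{i\in L}w_{ij}A_{ij}(1-A'_{ij})\le\sum_{i\in L}w_{ij}A_{ij}\big(1-f(x_i,x_j')\big)+\Phi_j(x_j').$$
The truncation in $\Phi_j$ is harmless because the left side is at most $\beta$ by (3). Each ordered pair has $i\in L$ and $j\in R$ with probability $\theta$, so
$$2\theta N\le\theta W+\langle\Phi_j(x'_j)\rangle .$$

By (3), the truncation is inactive at $y=x_j$. The symmetry of $w$ and $f$ then gives $\langle\Phi_j(x_j)\rangle=\theta W$. The laws of $(x_L,x_L',x_j)$ and $(x_L,x_L',x_j')$ both have divergence $I(x_j;x_L)$ from $\nu_L\otimes\nu_L\otimes\nu_j$. Two switches therefore give
$$\sqrt{\langle\Phi_j(x_j')\rangle}\le\sqrt{\theta W}+2\sqrt{\beta K}.$$
It follows that $2\theta N\le2(\sqrt{\theta W}+2\sqrt{\beta K})^2$, that is,
$$\sqrt N\le\sqrt W+2\sqrt{\beta K/\theta}. \tag{6}$$

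*Step 2: this variance survives conditioning on $x_L$.* Let $b_i=(1+\eta)\eta D_i$, and let $L^*$ be the set of $i\in L$ with at most $b_i$ neighbors in $R$. The number of such neighbors is
$$t(i)=d_i-\sum_{k\in L\setminus\{i\}}f(x_i,x_k). \tag{7}$$
Thus $t$ and $L^*$ are determined by $L$ and $x_L$.

Condition on $x$, on $x'$, and on the event $\{i\in L,\ j\in R\}$. Then $t(i)$ is stochastically dominated by $1+\mathrm{Bin}(d_i,\eta)$. By Chebyshev's inequality, $i\in L^*$ with conditional probability at least $1-\eta$ when $D_0$ is large. Consequently, the functions
$$\Psi_j(y)=\sum_{i\in L^*}w_{ij}A_{ij}\big(1-f(x_i,y)\big)\in[0,\beta]$$
satisfy $\langle\Psi_j(x_j')\rangle\ge(1-\eta)\theta W$.

Let $\tilde x_j$ be a conditionally independent copy of $x_j$ given $L$ and $x_L$. Then
$$U:=\langle\Psi_j(\tilde x_j)\rangle=\mathbb E\sum_{i\in L^*,\,j\in R}w_{ij}\,\mathrm{Var}(A_{ij}\mid x_L).$$
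For a fixed split, the law of $(x_L,x_j,\tilde x_j)$ has divergence $I(x_j;x_L)$ from that of $(x_L,x_j,x_j')$. By (5),
$$\sqrt{(1-\eta)\theta W}\le\sqrt U+\sqrt{\beta K}. \tag{8}$$

*Step 3: conditional variance forces total correlation.* Condition on $L$ and $x_L$. For $j\in R$, the vector $v_j=(A_{ij})_{i\in L^*}$ is a function of $x_j$ and has at most $D_j$ ones. By (7), the sum of these vectors is constant, with entries $t(i)\le b_i$.

For large $D_0$, Lemma 2 applies with error $\eta$ and $r_j=D_j$. Also, $\log b_i\ge(1-\eta^2)\log D_i$ for large $D_0$, which gives
$$\frac{g(b_i)}{D_j}\ge\frac{1-\eta}{\eta}\cdot\frac{g(D_i)}{D_j}\ge\frac{1-\eta}\eta\,w_{ij}.$$
Averaging the conclusion of Lemma 2 over $L$ and $x_L$, and using (4), we obtain
$$K\ge\mathbb E\,\mathrm{TC}(x_R\mid x_L)\ge\frac{(1-\eta)^2}{\eta}\,U. \tag{9}$$

Combining (6), (8) and (9) yields
$$\sqrt N\le\left((1-\eta)^{-2}+4\sqrt{\beta/\theta}\right)\sqrt K .$$
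Choose $\eta$ small and then $D_0$ large. Since $\beta=g(D_0)\to0$, the factor in parentheses can be made arbitrarily close to 1. ∎

Apart from the bounds $d_i\le D_i$, the prescribed degrees enter only through (7). The validity bound therefore also holds when each node declares its own target degree $d_i(x_i)\le D_i$, as an atom type declares a valence. In that case, take $\nu$ to be $Q$ conditioned on all targets being met.

### 4.3 Proofs of Degree Cap Bounds

Write $\kappa=K/n$, $\omega=\mathrm{Ov}(\mu)$ and $m=nd/2$. Then $\sum_{i<j}P_{ij}=m\phi$ and $\sum_{i<j}P_{ij}^2=m\phi\omega$.

**Edge independent.**

*Proof of Theorem 2.* Let $\mathcal A^*$ be the EI model with marginals $P_{ij}$, so that $\mathrm{KL}(\mu\|\mathcal A^*)\le K$. Let $\rho_i$ be the probability under $\mathcal A^*$ that $\deg i>d$. This event has probability zero under $\mu$. The divergence restricted to the pairs containing $i$ is therefore at least $-\log(1-\rho_i)\ge\rho_i$. Shearer's inequality gives $\sum_i\rho_i\le2K$.

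Let each node $i$ shortlist up to $d$ nodes $j$, those with the largest $P_{ij}$. Let $H$ be the set of pairs that shortlist each other, so $|H|\le m$. By Lemma 3 and Jensen's inequality,
$$\sum_{ij\in H}P_{ij}\ge m\phi-4dn(2\kappa)^{1/(d+1)}=m(\phi-\Delta),\qquad\Delta=8(2\kappa)^{1/(d+1)}.$$
By Cauchy–Schwarz, the left side is at most $m\sqrt{\phi\omega}$. Hence $\omega\ge(\phi-\Delta)_+^2/\phi\ge\phi-2\Delta$, and $2\Delta\le23\kappa^{1/(d+1)}$. ∎

**Node independent.** Here the invalid samples may contain nodes of very large degree. We first construct a better behaved NI model with nearly the marginals of $\mu$.

*Proof of Theorem 4.* We may assume $\kappa\le1$. Set $\tau=\kappa^{1/(4d+4)}$. By (2) and Marton's inequality, we can couple $x\sim\nu$ with $y\sim Q$ so that $B=\{i:x_i\ne y_i\}$ satisfies $\mathbb E|B|\le n\sqrt\kappa$.

Let $H$ be $G(y)$ with all edges meeting $B$ removed. It is also $G(x)$ with those edges removed. So $H$ has maximum degree at most $d$, its edge marginals are at most $P_{ij}$, and it has at least $m\phi-dn\sqrt\kappa$ edges in expectation.

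Using fresh coins, form a graph $G^*$ by including each pair $ij$ independently with probability $\Pr(ij\in H\mid y_i,y_j)$. Then $G^*\subseteq G(y)$ almost surely, and $G^*$ has the same edge marginals as $H$. Given $y_i$, the edges of $G^*$ at $i$ are independent. Their probabilities $\Pr(ij\in H\mid y_i)$ sum to at most $d$. In particular,
$$\mathbb E\big[\deg_{G^*}(i)^2\big]\le d^2+d\le2d^2 .$$

A node of degree greater than $d$ in $G^*$ must lie in $B$ or have a $G^*$-neighbor in $B$, since otherwise all its edges belong to $H$. By Cauchy–Schwarz, the expected number of such nodes is at most
$$\mathbb E|B|+\mathbb E\sum_{i\in B}\deg_{G^*}(i)\le n\sqrt\kappa+\sqrt{n\sqrt\kappa\cdot2d^2n}\le3dn\,\kappa^{1/4}.$$

Let the shortlist $S_i$ consist of up to $d$ nodes $j$, those with the largest $\Pr(ij\in H\mid y_i)$, with ties broken by index. It is a function of $y_i$. Apply Lemma 3 conditionally on $y_i$, and then Jensen's inequality. The expected number of edges of $G^*$ that some endpoint fails to shortlist is at most
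$$4dn\,(3d\kappa^{1/4})^{1/(d+1)}\le8dn\tau,$$
where we used $3d\le2^{d+1}$. The numbers $P^\circ_{ij}=\Pr(ij\in G^*,\ j\in S_i,\ i\in S_j)$ therefore satisfy
$$P_{ij}^\circ\le P_{ij},\qquad\sum_{i<j}P^\circ_{ij}\ge m\phi-9dn\tau=m(\phi-18\tau).$$

The shortlists of distinct nodes are independent. With $s_{ij}=\Pr(j\in S_i)$, this gives
$$\sum_{i<j}\sqrt{P^\circ_{ij}}\le\sum_{i<j}\sqrt{s_{ij}s_{ji}}\le\frac12\sum_{i\ne j}s_{ij}\le m.$$
By Hölder's inequality,
$$\sum_{i<j}P_{ij}^\circ\le\Big(\sum_{i<j}\sqrt{P^\circ_{ij}}\Big)^{2/3}\Big(\sum_{i<j}(P^\circ_{ij})^2\Big)^{1/3}\le m(\phi\omega)^{1/3}.$$
Hence $\sqrt\omega\ge\phi\,(1-18\tau/\phi)_+^{3/2}\ge\phi-27\tau$. ∎

## 5 Conclusion

Hard degree constraints separate the three levels of edge dependency exponentially. If the valid overlap is bounded away from 1, a $d$-regular sample takes $(2d)^{\Omega(n)}$ attempts on average under edge independence and $(2d)^{\Omega(n/d)}$ under node independence. One attempt suffices under full dependence. Larger embeddings and deeper pairwise decoders cannot change these rates. Avoiding them requires coordination between nodes, such as a shared latent variable or sequential decoding.

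Our leading constants are exact only as the degrees grow, and we do not claim that the error terms in Theorems 2 and 4 are optimal. For fixed $d$ and vanishing overlap, the instance of Section 3.3 has validity $\big(d^de^{-d}/d!+o(1)\big)^{n/(2d)}$. It remains open whether any node independent model does better.

## A Deferred Proofs

### A.1 Proof of Lemma 2

Give the vectors independent uniform labels in $[0,1]$, and apply the chain rule in decreasing order of label. If $v_j$ has label $s$, each other vector comes after it independently with probability $s$. Thus
$$\mathrm{TC}(v_1,\dots,v_m)=\sum_j\int_0^1I(v_j;O_{j,s})\,ds. \tag{10}$$
Here the observation $O_{j,s}$ consists of independent $\mathrm{Bernoulli}(s)$ variables $(\zeta_k)_{k\ne j}$, independent of $v$, together with the vectors $v_k$ for which $\zeta_k=0$.

Fix $j$, $s$ and a constant $M\ge3$. Write $r=r_j$ and $p=\mathbb Ev_j$, and set
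$$V_i=p(i)(1-p(i)),\qquad u_i=\frac{1-s}{sb_i+M},\qquad\Gamma=\frac1r\sum_i\frac{(1-s)^2}{sb_i+M}\,V_i .$$
Because $t$ is constant, the vector
$$Z=(1-s)t-\sum_{k\ne j}(1-\zeta_k)v_k=(1-s)v_j+\sum_{k\ne j}(\zeta_k-s)v_k$$
is a function of $O_{j,s}$. Define the test function
$$F(y)=\frac1r\sum_iu_i\big(y(i)-p(i)\big)Z(i).$$
Since $\mathbb E[Z\mid v]=(1-s)v_j$, we have $\mathbb EF(v_j)=\Gamma$. Let $y,y'$ be independent copies of $v_j$, independent of $(v,\zeta)$. The Donsker–Varadhan variational inequality for KL divergence gives
$$I(v_j;O_{j,s})\ge\Gamma-\log\mathbb E\,e^{F(y)}. \tag{11}$$

To bound the last term, put
$$\alpha_k(y)=\frac1r\sum_iu_i\,y(i)\,v_k(i),\qquad c_k=\alpha_k(y)-\mathbb E_{y'}\alpha_k(y').$$
Then $F(y)=(1-s)c_j+\sum_{k\ne j}(\zeta_k-s)c_k$ and $\mathbb E_yc_k=0$. We claim that, for every possible value of $v$,
$$\text{(i)}\ \ |c_k|\le\frac2M,\qquad\text{(ii)}\ \ s\sum_{k\ne j}c_k^2\le\frac4M,\qquad\text{(iii)}\ \ \mathbb E_y\Big[c_j^2+s\sum_{k\ne j}c_k^2\Big]\le\Gamma .$$

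For (i), note that $u_i\le1/M$ and that $y$ has at most $2r$ ones. Hence $0\le\alpha_k\le2/M$.

For (ii), when $k\ne j$ the sum defining $\alpha_k(y)$ has at most $r$ nonzero terms. Using Cauchy–Schwarz, $\sum_kv_k(i)\le b_i$, and $sb_iu_i^2\le1/M$, we get
$$s\sum_{k\ne j}\alpha_k(y)^2\le\frac1r\sum_isb_iu_i^2\,y(i)\le\frac2M .$$
Since $\alpha_k\ge0$, we also have $c_k^2\le\alpha_k(y)^2+\mathbb E_{y'}[\alpha_k(y')^2]$. This proves (ii).

For (iii), write the variance in terms of two independent copies:
$$\mathbb E_yc_k^2=\mathbb E_{y,y'}\big(\alpha_k(y)-\alpha_k(y')\big)_+^2\le\frac1{r^2}\,\mathbb E_{y,y'}\Big(\sum_iu_i\,v_k(i)\,y(i)\big(1-y'(i)\big)\Big)^2 .$$
The inner sum has at most $r$ nonzero terms if $k\ne j$, and at most $2r$ if $k=j$. By Cauchy–Schwarz, the right side is at most $\frac1r\sum_iu_i^2v_k(i)V_i$ in the first case and twice this in the second. The left side of (iii) is therefore at most $\frac1r\sum_iu_i^2(2+sb_i)V_i\le\Gamma$.

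Now average over $\zeta$. By (i),
$$\mathbb E_\zeta\,e^{(\zeta_k-s)c_k}\le\exp\big(s(e^{c_k}-1-c_k)\big)\le\exp\big(\tfrac12e^{2/M}sc_k^2\big).$$
Hence $\mathbb E_\zeta e^{F(y)}\le e^{X+Y}$, where
$$X=(1-s)c_j,\qquad Y=\tfrac12e^{2/M}s\sum_{k\ne j}c_k^2 .$$
By (i), (ii) and $e^{2/M}\le2$, we have $|X|\le2/M$ and $0\le Y\le4/M$. Therefore
$$e^{X+Y}\le e^X+Ye^{X+Y}\le1+X+\tfrac12e^{8/M}\Big(c_j^2+s\sum_{k\ne j}c_k^2\Big).$$
Since $\mathbb EX=0$, claim (iii) gives $\mathbb Ee^{F(y)}\le1+\frac12e^{8/M}\Gamma$. By (11),
$$I(v_j;O_{j,s})\ge\tfrac12\big(2-e^{8/M}\big)\,\Gamma .$$

Finally, for every $b>0$,
$$\int_0^1\frac{(1-s)^2}{sb+M}\,ds\ge\int_0^1\frac{1-2s}{sb+M}\,ds\ge\frac{\log(b/M)-2}{b}.$$
We may assume $\varepsilon<1$. Choose $M$ so that $2-e^{8/M}\ge1-\varepsilon/2$. Then choose $b_0\ge1$ so that $\log(b/M)-2\ge(1-\varepsilon/2)\log b$ for all $b\ge b_0$. Substituting into (10) proves the lemma. ∎

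### A.2 Proof of Lemma 3

Pad the sequence with zeros, and let $T=\sum_{k>d}p_k\le d$. Divide the indices into their $d+1$ residue classes modulo $d+1$. By monotonicity, every class has total mean at least
$$\sum_{k\ge1}p_{k(d+1)}\ge\frac T{d+1}.$$
Each class therefore contains a success with probability at least
$$1-e^{-T/(d+1)}\ge\frac{T}{2(d+1)}\ge\frac T{4d}.$$
These $d+1$ events are independent, and if they all occur then the sum exceeds $d$. Hence $\rho\ge(T/4d)^{d+1}$. ∎
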